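# Does the data cloud wrapper determine the cloud?

Claude

*Autonomous unpublished manuscript*

## Abstract

The *data cloud wrapper* (DCW) describes a distribution on $\mathbb R^p$ by quantiles of projections, using in each direction only the observations in a tube around that direction. Without the tube, the Cramér–Wold theorem says that nothing is lost. We find what happens with the tube. The DCW and the tube probabilities determine every distribution exactly when $p\le3$ for ordinary projections, and exactly when $p\le2$ for the damped projections that the DCW also allows. In higher dimensions we obtain the sharp tail threshold for uniqueness, which is Gaussian in the first case and exponential in the second. In these dimensions two perfectly separable classes can have identical wrappers. If the tube probabilities are discarded, uniqueness fails for every $p\ge2$: a bounded, non-spherical cloud can have exactly spherical contours. A change in one weight restores uniqueness for all distributions in all dimensions.

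## 1 Introduction

The DCW was proposed in [Anonymous(2015)] to trace the shape of a data cloud without distributional assumptions. It yields a data depth, and a classifier, called *geometric learning*, which assigns a point to the class in which it is deepest. The DCW refines the projection quantile by ignoring observations far from the line of projection. It is therefore natural to expect it to carry at least as much information. We ask whether it does.

The answer depends on the dimension. Far from the center, a tube averages the distribution over a moving window of radii, with a weight proportional to $u^\alpha$ on $0<u<1$. The exponent $\alpha$ grows with $p$. When $\alpha\le0$, an oscillation that is invisible to this average cannot decay, so it cannot be the difference of two probability distributions. When $\alpha>0$ it can decay, but only at a limited speed.

Section 2 recalls projection quantiles and earlier uniqueness results. In Section 3 we state the dimension threshold and the tail threshold. Section 4 shows that the depth alone loses further information, even in the plane. Section 5 gives the consequence for classification, and the modification that removes the problem. Examples are in Section 6 and caveats in Section 7. Complete proofs are in the supplementary material, which follows the references.

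## 2 Projection quantiles and uniqueness

Let $X$ have distribution $\mu$ on $\mathbb R^p$, with the center placed at the origin. For $0<\|\mathbf u\|<1$ put $\mathbf e=\mathbf u/\|\mathbf u\|$. The projection quantile of [Mukhopadhyay and Chatterjee(2011)] is $q_{\mathbf u}\mathbf e$, where $q_{\mathbf u}$ is the $(1+\|\mathbf u\|)/2$-th quantile of $\langle X,\mathbf e\rangle$. The directions $\pm\mathbf e$ together give the law of $\langle X,\mathbf e\rangle$. Projection quantiles therefore determine $\mu$, by the following result of [Cramér and Wold(1936)].

**Theorem 2.1** *A distribution on $\mathbb R^p$ is determined by its one-dimensional projections.*

Geometric quantiles also determine the distribution [Koltchinskii(1997)], while halfspace depth does not [Nagy(2021)]. Theorem 2.1 has been extended to smaller sets of directions [Cuesta-Albertos et al.(2007)], and to measures with infinite mass near the origin [Boman and Lindskog(2009)]. These extensions still use the masses of whole halfspaces.

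The closest work concerns Radon transforms with rotation invariant weights. For smooth positive weights, [Quinto(1983)] proved injectivity on compactly supported square integrable functions. [Goncharov and Novikov(2018)] constructed a continuous positive weight, adapted to a chosen null function, for which this fails. With ordinary projections, our weight is the indicator of a disc of fixed radius in each hyperplane. With damped projections, the hyperplanes are replaced by curved surfaces. For known tube probabilities and compact support, uniqueness follows by classical arguments (Lemma A.1). Our results concern arbitrary distributions, and unknown tube probabilities. To our knowledge, neither problem has been studied for this transform.

## 3 What the data cloud wrapper determines

Fix $p\ge2$, a radius $0<\epsilon<\infty$ and a damping parameter $b\ge0$. For a unit vector $\mathbf e$ write $x_\perp=x-\langle x,\mathbf e\rangle\mathbf e$. Define the *tube* and the *score* by

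$$Z_{\mathbf e}=\{x:\|x_\perp\|\le\epsilon\},\qquad v_{\mathbf e}(x)=\langle x,\mathbf e\rangle\exp\left(-b\,\|x_\perp\|/\|x\|\right),\qquad v_{\mathbf e}(0)=0.$$

The population DCW is $\tilde Q(\mathbf u)=\tilde q_{\mathbf u}\mathbf e$, where $\tilde q_{\mathbf u}$ is the $(1+\|\mathbf u\|)/2$-th quantile of $v_{\mathbf e}(X)$ given $X\in Z_{\mathbf e}$. It is defined when the *tube probability* $\mu(Z_{\mathbf e})$ is positive.

The sample DCW has one more factor, $w_{\mathbf u}=\exp(-a\bar d_k)$. Here $\bar d_k$ is at most $k/n$ times the distance from the projection quantile to its $k$-th nearest observation. Thus $w_{\mathbf u}\to1$ if $a=0$ or $k=o(n)$, and this is the case we treat.

For a finite signed measure $\mu$, define

$$\mathcal R_{\mathbf e}\mu(A)=\mu\{x\in Z_{\mathbf e}:v_{\mathbf e}(x)\in A\}.$$

Since $Z_{-\mathbf e}=Z_{\mathbf e}$ and $v_{-\mathbf e}=-v_{\mathbf e}$, knowing the DCW and the tube probabilities is the same as knowing every $\mathcal R_{\mathbf e}\mu$. We call a distribution **tube-determined** if no other Borel probability measure has the same family $(\mathcal R_{\mathbf e}\mu)$. Set

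$$(\alpha,\gamma)=\begin{cases}\big((p-3)/2,\ 2\big)&\text{if } b=0,\\ (p-2,\ 1)&\text{if } b>0.\end{cases}$$

**Theorem 3.1** *Every distribution on $\mathbb R^p$ is tube-determined if and only if $\alpha\le0$, that is, if and only if $p=2$, or $p=3$ and $b=0$.*

The criterion does not involve $\epsilon$. No density or moment is assumed. In the remaining dimensions the tails matter.

**Theorem 3.2** *Let $\alpha>0$.*

1. *If $\mathbb E\exp(\kappa\|X\|^\gamma)<\infty$ for every $\kappa>0$, then $\mu$ is tube-determined.*
2. *For every $\kappa>0$ there is an infinite-dimensional space of spherically symmetric functions $f$ with $|f(x)|\le C_f\exp(-\kappa\|x\|^\gamma)$ and $\mathcal R_{\mathbf e}(f\,dx)=0$ for all $\mathbf e$.*
3. *If $\mu$ has a density bounded below by $c\exp(-\kappa\|x\|^\gamma)$ for some $c,\kappa>0$, then $\mu$ is not tube-determined, even among distributions with the same coordinatewise medians and median absolute deviations.*

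In part 1 the competing distribution is unrestricted. Part 3 shows that the centering and scaling used in [Anonymous(2015)] do not remove the ambiguity.

## 4 What the data depth determines

The DCW depth of a point $x$ is $\exp(-\|\mathbf u\|)$, where $\mathbf u$ points toward $x$ and $\tilde Q(\mathbf u)=x$. It uses the DCW but not the tube probabilities. Since the tubes overlap, one might hope to recover their relative probabilities from the conditional laws. This is impossible in general.

**Theorem 4.1** *For every $p\ge2$, $b\ge0$ and $\epsilon>0$ there are distributions $\mu_\delta$, $|\delta|\le1$, with bounded and compactly supported densities, such that:*

1. *$\mu_0$ is spherically symmetric, while the first two coordinates are correlated under $\mu_\delta$ for $\delta\ne0$.*
2. *The marginal law of each coordinate does not depend on $\delta$.*
3. *$\mathcal R_{\mathbf e}\mu_\delta=(1+\delta e_1e_2)\,\mathcal R_{\mathbf e}\mu_0$ for every $\mathbf e=(e_1,\dots,e_p)$.*

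*In particular, all the $\mu_\delta$ have the same DCW and the same depth, and their contours are spheres.*

## 5 Consequences for geometric classification

The information lost in Theorem 3.1 can be all that separates two classes.

**Theorem 5.1** *If $\alpha>0$, there are two mutually singular, absolutely continuous distributions with the same DCW, tube probabilities, coordinatewise medians and median absolute deviations.*

For these classes the Bayes error is zero, but the two population depths tie everywhere. Any rule built only from the two wrappers and the tube probabilities is unchanged when the classes are exchanged. With equal priors, its error is therefore at least $1/2$ for one of the two labelings.

There is a simple remedy. Define the *soft wrapper* by taking weighted quantiles of $v_{\mathbf e}(X)$, with the indicator of the tube replaced by the weight

$$\exp\left\{-\left(\|x\|^2-v_{\mathbf e}(x)^2\right)/\epsilon^2\right\}.$$

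For $b=0$ this is $\exp(-\|x_\perp\|^2/\epsilon^2)$. The cost per direction remains linear in $n$ and $p$.

**Theorem 5.2** *For all $p\ge2$, $b\ge0$ and $\epsilon>0$, the soft wrapper alone determines every distribution.*

## 6 Examples

Table 1 applies Section 3 to the densities proportional to $\exp(-\|x\|^q)$, $q>0$.

| | $p=2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|
| $b=0$ | all $q$ | all $q$ | $q>2$ |
| $b>0$ | all $q$ | $q>1$ | $q>1$ |

Table 1: The exact range of $q$ for which the distribution is tube-determined.

Likewise, a nondegenerate Gaussian fails to be tube-determined exactly when $b=0$ and $p\ge4$. For an explicit case, take $p=5$, $b=0$ and $\epsilon=1$. Let $z\approx2.089+7.461i$ solve $e^z=1+z$. Choose a small complex $c\ne0$ for which $\operatorname{Re}(ce^{-z\|x\|^2})$ has integral zero. Adding this function to the standard Gaussian density gives another positive analytic density. By Section A.3, it has the same DCW and the same tube probabilities.

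## 7 Conclusions and future directions

A hard tube preserves the Cramér–Wold property only in low dimensions, and only if the tube probabilities are kept. The soft wrapper preserves it without restriction.

Our results are about populations, and we have not studied rates of recovery from samples. We have not treated the factor $w_{\mathbf u}$ when $k$ is proportional to $n$. Theorem 3.2 locates the tail threshold, but does not classify heavy-tailed distributions that lack a density lower bound. Finally, the distributions within each example of Theorems 4.1 and 5.1 share a median absolute deviation $d$ that we do not prescribe. After standardization they are examples for the radius $\epsilon/d$. Part 3 of Theorem 3.2 has no such limitation.

## References

[Agmon and Nirenberg(1967)] S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 20, 1967.

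[Anonymous(2015)] Anonymous. Data geometric supervised learning. Submitted to AISTATS 2015.

[Boman and Lindskog(2009)] J. Boman and F. Lindskog. Support theorems for the Radon transform and Cramér–Wold theorems. *J. Theoret. Probab.*, 22, 2009.

[Cormack(1963)] A. M. Cormack. Representation of a function by its line integrals, with some radiological applications. *J. Appl. Phys.*, 34, 1963.

[Cramér and Wold(1936)] H. Cramér and H. Wold. Some theorems on distribution functions. *J. London Math. Soc.*, 11, 1936.

[Cuesta-Albertos et al.(2007)] J. A. Cuesta-Albertos, R. Fraiman and T. Ransford. A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.*, 20, 2007.

[Goncharov and Novikov(2018)] F. O. Goncharov and R. G. Novikov. An example of non-uniqueness for Radon transforms with continuous positive rotation invariant weights. arXiv:1709.09954, 2018.

[Henry(1970)] D. Henry. Small solutions of linear autonomous functional differential equations. *J. Differential Equations*, 8, 1970.

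[Koltchinskii(1997)] V. Koltchinskii. M-estimation, convexity and quantiles. *Ann. Statist.*, 25, 1997.

[Krein(1958)] M. G. Krein. Integral equations on a half-line with kernel depending upon the difference of the arguments. *Uspekhi Mat. Nauk*, 13, 1958.

[Mukhopadhyay and Chatterjee(2011)] N. Mukhopadhyay and S. Chatterjee. High dimensional data analysis using multivariate generalized spatial quantiles. *J. Mult. Anal.*, 102, 2011.

[Nagy(2021)] S. Nagy. Halfspace depth does not characterize probability distributions. *Statist. Papers*, 62, 2021.

[Pólya(1918)] G. Pólya. Über die Nullstellen gewisser ganzer Funktionen. *Math. Z.*, 2, 1918.

[Quinto(1983)] E. T. Quinto. The invertibility of rotation invariant Radon transforms. *J. Math. Anal. Appl.*, 91, 1983.

[Titchmarsh(1926)] E. C. Titchmarsh. The zeros of certain integral functions. *Proc. London Math. Soc.*, 25, 1926.

## A Supplementary material: proofs

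By scaling, we take $\epsilon=1$. The positive constants $c,C$ may change from line to line.

### A.1 Reduction to one dimension

We expand in spherical harmonics, following [Cormack(1963)] and [Quinto(1983)]. A point at radius $r$ and angle $\theta$ from $\mathbf e$ has score $r\psi(\theta)$, where $\psi(\theta)=\cos\theta\,e^{-b\sin\theta}$. Let $P_\ell$ be the Gegenbauer polynomial for the unit sphere of $\mathbb R^p$, with $P_\ell(1)=1$. For a finite signed measure $M$ on $(0,\infty)$, define a measure on $(0,\infty)$ by

$$K_\ell M(A)=\int\!\!\int_0^{\pi/2}\mathbb I\{r\psi(\theta)\in A,\ r\sin\theta\le1\}\,P_\ell(\cos\theta)\sin^{p-2}\theta\,d\theta\,M(dr).$$

Let $Y$ be a real spherical harmonic of degree $\ell$. For a finite signed measure $\xi$, let $M_Y$ be the image of $Y(x/\|x\|)\xi(dx)$ under $x\mapsto\|x\|$, omitting the origin. The Funk–Hecke formula gives, on $(0,\infty)$,

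$$\int Y(\mathbf e)\,\mathcal R_{\mathbf e}\xi\,d\mathbf e=c_pK_\ell M_Y,\qquad \mathcal R_{\mathbf e}\big(M(dr)Y(\omega)d\omega\big)=c_pY(\mathbf e)K_\ell M,\tag{1}$$

where $x=r\omega$ and $c_p>0$.

Suppose that distributions $\mu,\nu$ have the same transforms, and put $\xi=\mu-\nu$. Then $K_\ell M_Y=0$ for every $Y$. To prove $\mu=\nu$ it suffices to prove that every $M_Y$ vanishes. Indeed, completeness of the harmonics then gives $\xi=0$ away from the origin, and $\xi$ has total mass zero.

Let $m$ be the image of $M$ under $s=\log r$. Put $u=-\log\psi(\theta)$, which increases from $0$ to $\infty$ on $[0,\pi/2)$. The tube condition is $u\le\lambda(s)$, where $\lambda:\mathbb R\to(0,\infty]$ is nonincreasing and $\lambda(s)\to0$ as $s\to\infty$. So $K_\ell M=0$ means

$$\int_{s>y}k_\ell(s-y)\,\mathbb I\{s-y\le\lambda(s)\}\,m(ds)=0\ \text{ for a.e. }y,\qquad k_\ell(u)=\frac{P_\ell(\cos\theta)\sin^{p-2}\theta}{\tan\theta+b\cos\theta}.\tag{2}$$

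The kernel $k_\ell$ is integrable on $(0,\infty)$ and positive for small $u>0$.

**Lemma A.1** *If $K_\ell M=0$ and $M$ has bounded support, then $M=0$.*

*Proof.* Otherwise let $s^*=\sup\operatorname{supp}m$, and choose $0<h<\lambda(s^*)$. For $y>s^*-h$ the indicator in (2) can be dropped. Hence the convolution of $m|_{[s^*-h,s^*]}$ with $k_\ell(-\cdot)\mathbb I_{[-h,0]}$ vanishes on $(s^*-h,\infty)$. The theorem of [Titchmarsh(1926)] says that the suprema of compact supports add under convolution. Here their sum is $s^*$, a contradiction. ∎

### A.2 Uniqueness in Theorem 3.1

The argument is a variable-window counterpart of the Eneström–Kakeya principle for monotone kernels, as in [Pólya(1918)].

**Lemma A.2** *For $s>y_0$, let $q_s(u)=\mathbb P[U_s\ge u]$, where $0<U_s<\infty$ and $q_s(u)$ is jointly measurable. If a finite signed measure $m$ satisfies*

$$\int_{s>y}q_s(s-y)\,m(ds)=0\quad\text{for a.e. }y>y_0,$$

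*then $m=0$ on $(y_0,\infty)$.*

*Proof.* Let $\Pi(s,\cdot)$ be the law of $s-U_s$. Then $\Pi(s,(y,\infty))$ equals $1-q_s(s-y)$ for $s>y$, and is zero otherwise. The hypothesis says that $m$ and $\int_{s>y_0}\Pi(s,\cdot)\,m(ds)$ give the same mass to $(y,\infty)$ for almost every $y>y_0$. These measures therefore agree on $(y_0,\infty)$. Taking total variations,

$$|m|(y,\infty)\le\int_{s>y}\big(1-q_s(s-y)\big)\,|m|(ds),\qquad y>y_0.$$

As $|m|$ is finite, $\int_{s>y}q_s(s-y)\,|m|(ds)=0$. Now integrate over $y>y_0$, noting that $\int_{y_0}^sq_s(s-y)\,dy>0$ for every $s>y_0$. ∎

Let $K_\ell M=0$. There are three cases.

If $p=3$ and $b=0$, then $k_\ell=\cos\theta\,P_\ell(\cos\theta)$. This decreases for small $\theta$, since $P_\ell'(1)\ge0$.

If $p=2$ and $b>0$, then $k_\ell=\cos(\ell\theta)/(\tan\theta+b\cos\theta)$. Its derivative at $\theta=0$ is $-b^{-2}$.

In both cases Lemma A.2 applies to (2), for large $y_0$, with $q_s(u)=k_\ell(u)\mathbb I\{u\le\lambda(s)\}/k_\ell(0)$.

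If $p=2$ and $b=0$, then $k_\ell(u)=u^{-1/2}h(u)$, where $h(u)=\cos(\ell\theta)\sqrt{u/(e^{2u}-1)}$ is positive, bounded and decreasing near zero. Multiply (2) at $y'$ by $(y'-y)^{-1/2}$ and integrate over $y'>y$. For large $y_0$, Fubini's theorem gives the hypothesis of Lemma A.2 with

$$q_s(u)=\frac1{\pi h(0)}\int_0^1\frac{h(uw)\,\mathbb I\{uw\le\lambda(s)\}}{\sqrt{w(1-w)}}\,dw.$$

This function is continuous and nonincreasing, with limits $1$ at zero and $0$ at infinity.

In each case $M$ has bounded support, so $M=0$ by Lemma A.1. This proves uniqueness for $\alpha\le0$. The converse follows from part 3 of Theorem 3.2, which we prove next.

### A.3 Proof of Theorem 3.2, parts 2 and 3

Write $I_a(z)=\int_0^1u^ae^{-zu}\,du$ for $a\ge0$. For $\operatorname{Re}z\ge0$ and $|z|\ge1$,

$$I_a(z)=\frac{\Gamma(a+1)}{z^{a+1}}-\frac{e^{-z}}z\int_0^\infty\Big(1+\frac wz\Big)^ae^{-w}dw=\frac{\Gamma(a+1)}{z^{a+1}}-\frac{e^{-z}}z\big(1+O(|z|^{-1})\big).\tag{3}$$

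**The case $b=0$.** If $f(x)=e^{-z\|x\|^2}$ with $\operatorname{Re}z>0$, the density of $\mathcal R_{\mathbf e}(f\,dx)$ at $v$ is a constant times $e^{-zv^2}I_\alpha(z)$.

The entire function $I_\alpha$ has infinitely many zeros. Otherwise Hadamard's theorem would make it a polynomial times an exponential, which contradicts (3) on the positive axis. By integration by parts, each zero satisfies

$$1=\alpha\int_0^1u^{\alpha-1}e^{z(1-u)}\,du.$$

Since $\alpha>0$, the Riemann–Lebesgue lemma shows that the right side tends to zero as $|z|\to\infty$ in $\operatorname{Re}z\le\kappa$. So all but finitely many zeros have $\operatorname{Re}z>\kappa$. The real and imaginary parts of the corresponding functions $f$ prove part 2.

**The case $b>0$.** Here $\alpha=p-2\ge1$. Define $g$ on $[0,1]$ by $g(\psi(\theta))=\sin^{p-2}\theta/|\psi'(\theta)|$, and put $g=0$ on $(1,\infty)$. Since $\psi'$ does not vanish on $[0,\pi/2]$, the function $g$ is smooth on $[0,1]$. It is positive on $[0,1)$ and has a zero of order exactly $\alpha$ at $1$. In particular it is Lipschitz on $[0,\infty)$. The symmetry $\theta\mapsto\pi-\theta$ gives $g'(0)=0$.

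The function $S(t)=\sqrt{t^2-1}\,e^{-b/t}$ increases from $0$ to $\infty$ on $(1,\infty)$. If $M(dr)=rh(r)\,dr$ is supported on $[1/2,\infty)$, the density of $K_0M$ at $S(t)$ is

$$\Phi(t)=\int_{1/2}^tg\big(S(t)/r\big)h(r)\,dr.$$

For locally bounded $h$, the function $\Phi$ is locally Lipschitz. The equation $\Phi'=0$ reads

$$h(t)=\int_{1/2}^tV(t,r)h(r)\,dr\quad(t>1),\qquad V(t,r)=-\frac{S'(t)\,g'(S(t)/r)}{r\,g(S(t)/t)}.\tag{4}$$

The kernel is bounded for bounded $t$. This holds also as $t\downarrow1$, because $g'(0)=0$ and $SS'$ stays bounded. Thus each $h_0\in L^\infty[1/2,1]$ extends uniquely to a locally bounded solution of the Volterra equation (4).

We have $S(t)=t-b+O(1/t)$ and $S'(t)=1+O(t^{-2})$. For large $t$, the kernel is therefore supported in $0\le t-r\le b+1$. The expansion of $g$ at $1$ gives

$$\int_{1/2}^t|V(t,r)-V_\infty(t-r)|\,dr=O(1/t),\qquad V_\infty(u)=\alpha b^{-\alpha}(b-u)^{\alpha-1}\mathbb I_{[0,b]}(u).$$

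The entire function $1-\int V_\infty(u)e^{zu}du$ has countably many zeros. Increase $\kappa$ so that none has real part $\kappa$.

We use the following theorem of [Krein(1958)]. If $k\in L^1(\mathbb R)$ and its Fourier transform never equals $1$, then $h\mapsto h-\int_0^\infty k(\cdot-r)h(r)\,dr$ is Fredholm on $L^\infty(0,\infty)$. It follows that $\mathrm{Id}-V_\infty$ is Fredholm on

$$E_T=\{h:e^{\kappa t}h\in L^\infty(T,\infty)\}.$$

Up to translation, this operator does not depend on $T$. The operator with kernel $V$ on $(T,\infty)$ differs from $V_\infty$ by $O(1/T)$ in norm. So $\mathrm{Id}-V$ is Fredholm on $E_T$ for some large $T$.

Given $h_0$, solve (4) up to $T$. The forcing term $t\mapsto\int_{1/2}^TV(t,r)h(r)\,dr$ belongs to $E_T$ and is linear in $h_0$. For $h_0$ in a subspace of finite codimension, it lies in the range of $\mathrm{Id}-V$. For these $h_0$ the solution satisfies $h(t)=O(e^{-\kappa t})$. Then $\Phi$ is constant and tends to zero, so $K_0M=0$. By (1) and symmetry, the functions $f(x)=\|x\|^{2-p}h(\|x\|)$ prove part 2.

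**Part 3.** Choose $f\ne0$ as in part 2, subject to finitely many linear conditions. We require integral zero over $\mathbb R^p$, and over the halfspaces and slabs that define the coordinatewise medians and median absolute deviations of $\mu$. Adding a small multiple of $f$ to the density gives the required distribution. ∎

### A.4 A coordinate in which the window has length one

The next lemma serves both remaining long proofs. For $b>0$, its change of variable is the classical Fatou coordinate of complex dynamics.

**Lemma A.3** *There is an increasing smooth function $\phi$, defined for large $r$ and comparable to $r^\gamma$, with the following property. Let $N$ be the image under $\phi$ of $\gamma^{-1}r^{1-p}M(dr)$, restricted to large $r$. For large $t$, the image of $K_\ell M$ under $\phi$ has density*

$$\int_{(t,t+1]}(s-t)^\alpha A_\ell(s,s-t)\,N(ds),\tag{5}$$

*where, for large $s$ and $|u|\le2$,*

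$$|\partial_s^i\partial_u^j(A_\ell(s,u)-1)|\le C_{ij\ell}\,s^{-1-i}\qquad(i,j\ge0).\tag{6}$$

*Proof.* Put $\rho=r\sin\theta\in[0,1]$. The score is $S_\rho(r)=r\sqrt{1-\rho^2/r^2}\,e^{-b\rho/r}$, and

$$P_\ell(\cos\theta)\sin^{p-2}\theta\,d\theta=r^{1-p}\rho^{p-2}\,\frac{P_\ell\big(\sqrt{1-\rho^2/r^2}\big)}{\sqrt{1-\rho^2/r^2}}\,d\rho.\tag{7}$$

We substitute $s=\phi(r)$ and $u=\phi(r)-\phi(S_\rho(r))$. For $b=0$ take $\phi(r)=r^2$. Then $u=\rho^2$, and the claim follows.

For $b>0$, the inverse $B$ of $S_1$ is holomorphic for large $|r|$, with $B(r)=r+b+O(1/r)$ and $B'(r)=1+O(r^{-2})$. On a far right half-plane define $\phi$, real on the real axis, by

$$\phi'(r)=b^{-1}\prod_{j\ge0}B'\big(B^{\circ j}(r)\big)=b^{-1}+O(1/\operatorname{Re}r).$$

The function $\phi\circ B-\phi$ has derivative zero and limit $1$, so it equals $1$. Hence $u=0$ at $\rho=0$ and $u=1$ at $\rho=1$. Also $u=\rho+O(1/|r|)$, holomorphically for $|\rho|<4$ and large $r$ with $|\arg r|<\pi/4$. Inverting gives $\rho/u=1+O(1/|r|)$, holomorphically for $|u|<3$. Substitution in (7) gives (5). Cauchy's estimates and $\partial_s=\phi'(r)^{-1}\partial_r$ give (6). ∎

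### A.5 Proof of Theorem 3.2, part 1

Suppose $\mathcal R_{\mathbf e}\nu=\mathcal R_{\mathbf e}\mu$ for all $\mathbf e$. A distant point $x$ lies in $Z_{\mathbf e}$ for a set of directions of measure at least $c\|x\|^{1-p}$, and then $\|x\|/2\le|v_{\mathbf e}(x)|\le\|x\|$. Integrating $\exp(\kappa|v|^\gamma)$ over scores and directions shows that $\nu$ also satisfies the moment hypothesis.

By Section A.1 and Lemma A.3, it remains to prove the following.

**Lemma A.4** *Let $N$ be a finite signed measure on a right half-line, with $\int e^{\kappa s}|N|(ds)<\infty$ for all $\kappa$. If (5) vanishes for almost all large $t$, then $N$ has bounded support.*

For autonomous delay equations, results of this kind go back to [Henry(1970)]. Here the coefficients vary, and their deviation (6) need not be integrable. We use logarithmic convexity, in the spirit of [Agmon and Nirenberg(1967)].

*Proof.* Assume $N\ne0$. Write $z=\kappa+iy$ with $\kappa\ge1$, put $I=I_\alpha$, and define

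$$\hat N(z)=\int e^{zs}N(ds),\qquad W=|z|^{-\alpha-1}+e^{-\kappa}|z|^{-1},\qquad\|N\|_\kappa^2=\int W^2|\hat N|^2\,dy.$$

All constants below are independent of $\kappa$ and of the parameter $T$. The derivatives of $W$ up to order two are $O(W)$, and

$$W(z+i\eta)\le(1+|\eta|)^{\alpha+1}W(z).\tag{8}$$

Since $I'=-I_{\alpha+1}$ and $I''=I_{\alpha+2}$, formula (3) gives

$$I'=e^{-z}/z+O(W/|z|),\qquad I+I'=\Gamma(\alpha+1)z^{-\alpha-1}+O(W/|z|).$$

So there is $\kappa_0$ such that, for $\kappa\ge\kappa_0$,

$$cW\le|I|+|I'|\le CW,\qquad|I''|\le CW.\tag{9}$$

*Step 1: $N$ cannot concentrate near a distant point.* We claim that, for all $\kappa\ge\kappa_0$ and all large $T$,

$$D:=\|(s-T)N\|_\kappa/\|N\|_\kappa\ge cT.\tag{10}$$

Normalize $\|N\|_\kappa=1$. Take $\chi\in C_c^\infty(1/2,2)$ equal to $1$ near $1$. Set $\chi_1(x)=(1-\chi(x))/(x-1)$ and $N_1=\chi(s/T)N$.

Both $\chi$ and $\chi_1$ have all derivatives in $L^2$, including that of order zero. Their Fourier transforms are therefore integrable against any polynomial. By (8) and Minkowski's inequality, multiplication by $\chi(s/T)$ or $\chi_1(s/T)$ is bounded for $\|\cdot\|_\kappa$, uniformly in $T\ge1$. Since $N-N_1=T^{-1}\chi_1(s/T)(s-T)N$, we get

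$$\|N_1\|_\kappa\le C,\qquad\|(s-T)N_1\|_\kappa\le CD,\qquad\|N-N_1\|_\kappa\le CD/T.\tag{11}$$

Multiply the vanishing expression (5) by $\chi(t/T)$. For almost every real $t$ this gives

$$\int_{(t,t+1]}(s-t)^\alpha N_1(ds)=\int_{(t,t+1]}(s-t)^\alpha F(s,s-t)\,N(ds),\tag{12}$$

where $F(s,u)=\chi(s/T)-\chi((s-u)/T)A_\ell(s,u)$.

Multiply $F$ by a fixed cutoff in $u$, equal to $1$ on $[0,1]$ and supported in $(-2,2)$. By (6), the functions $(x,u)\mapsto TF(Tx,u)$ have a common compact support and uniformly bounded derivatives of each order. Consequently

$$F(s,u)=\iint e^{i\eta s+i\zeta u}\,\sigma(d\eta,d\zeta),\qquad\iint(1+|\eta|+|\zeta|)^{\alpha+1}\,d|\sigma|\le C/T.$$

Integrating (12) against $e^{zt}$ yields

$$I(z)\hat N_1(z)=\iint I(z-i\zeta)\hat N(z+i\eta)\,d\sigma.$$

By (8), (9) and Minkowski's inequality, $\|I\hat N_1\|_{L^2(dy)}\le C/T$.

Put $H=|\hat N_1|^2=|e^{-iyT}\hat N_1|^2$, so that $|\partial_yH|\le2|\hat N_1|\,|\widehat{(s-T)N_1}|$. Integration by parts in $y$ gives

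$$\int|I'|^2H\,dy\le\int|I|\big(|I''|H+|I'|\,|\partial_yH|\big)\,dy.$$

There are no boundary terms, because $H$ is bounded and $W\to0$. By Cauchy–Schwarz, (9) and (11), the right side is at most $C(1+D)/T$. The lower bound in (9) now gives $\|N_1\|_\kappa^2\le C(1+D)/T$. With (11),

$$1\le C\sqrt{(1+D)/T}+CD/T.$$

This proves (10).

*Step 2: a differential inequality.* Let $L(\kappa)=\|N\|_\kappa^2$ and $T(\kappa)=L'(\kappa)/(2L(\kappa))$. The moment hypothesis makes $T(\kappa)$ continuously differentiable on all of $[\kappa_0,\infty)$.

Fix $\kappa_1$, put $T=T(\kappa_1)$ and $f(z)=e^{-Tz}\hat N(z)$, and let $L_1(\kappa)=\int W^2|f|^2dy$. At $\kappa_1$ we have $L_1'=0$ and $L_1''/L_1=2T'(\kappa_1)$. As $f$ is holomorphic,

$$\partial_\kappa^2|f|^2=4|f'|^2-\partial_y^2|f|^2.$$

Differentiate $L_1$ twice, and move $\partial_y^2$ onto $W^2$ by parts. Since $f'=e^{-Tz}\widehat{(s-T)N}$, the bounds on the derivatives of $W$ give

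$$2T'(\kappa_1)\ge4D^2-CD-C.$$

By (10), there is $T_1$ such that $T'(\kappa)\ge cT(\kappa)^2$ whenever $T(\kappa)\ge T_1$. If $T(\kappa)$ ever reached $T_1$, it would become infinite at a finite $\kappa$. Therefore $T(\kappa)<T_1$ throughout, and $\|N\|_\kappa\le Ce^{T_1\kappa}$.

Finally, let $\varphi\in C_c^\infty(T_1+1,\infty)$. For every $j$ we have $|\hat\varphi(-z)|\le C_j|z|^{-j}e^{-(T_1+1)\kappa}$. Parseval's formula gives

$$\Big|\int\varphi\,dN\Big|\le C\,\|N\|_\kappa\,e^{-(T_1+1)\kappa}\longrightarrow0\qquad(\kappa\to\infty).$$

So $N$ vanishes on $(T_1+1,\infty)$. ∎

### A.6 Proof of Theorem 4.1

We construct $\mu_\delta$ from a spherically symmetric density by adding $\delta x_1x_2$ times a nonzero, nonnegative radial function. This perturbation is odd in $x_1$ and in $x_2$. It leaves the total mass and the coordinate marginals unchanged, and it changes $\mathbb E X_1X_2$. We therefore need only check nonnegativity and assertion 3. Put $\beta=p/(p-1)\le2$.

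**The case $b=0$.** Take a nonzero smooth $\varphi\ge0$ supported in $[5,6]$, and set

$$G_2(s)=\int_0^1w^\alpha\varphi(s+w)\,dw,\qquad G_0(s)=\int_0^1w^\alpha(s-\beta w)\varphi(s+w)\,dw.$$

Both are supported in $[4,6]$, and $G_0(s)\ge sG_2(s)/2$. So $G_0(\|x\|^2)+\delta x_1x_2G_2(\|x\|^2)\ge0$.

The mean of $x_1x_2$ over $\{\langle x,\mathbf e\rangle=v,\ \|x_\perp\|^2=u\}$ is $e_1e_2\big(v^2-u/(p-1)\big)$. Assertion 3 thus reduces to the identity

$$\int_0^1u^\alpha G_0(t+u)\,du=\int_0^1u^\alpha\Big(t-\frac u{p-1}\Big)G_2(t+u)\,du.$$

The difference of the two sides is $\beta\iint(uw)^\alpha(u-w)\varphi(t+u+w)\,du\,dw$, which vanishes by antisymmetry. Normalizing the density completes this case.

**The case $b>0$.** Now $\alpha=p-2$ is a nonnegative integer. By (1), it suffices to find $M_0\ge M_2/2\ge0$, with bounded densities of compact support in $(0,\infty)$, such that $M_2\ne0$ and $K_0M_0=K_2M_2$. We then normalize $\big(M_0(dr)+\delta\omega_1\omega_2M_2(dr)\big)d\omega$.

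*Step 1: a nonzero solution.* Use Lemma A.3, and seek the corresponding $N_0,N_2$ on $[T,T+1]$ for large $T$. Put $x=T+1-s$ and $r_T=\phi^{-1}(T)$. Give $N_2$ the density $m(x)$, and $N_0$ the density $m(x)+\beta r_T^{-2}n(x)$.

Since $P_2(\cos\theta)=1-\beta\sin^2\theta$, we have $A_2=A_0(1-\beta\rho^2/r^2)$. With $\tau=T+1-t$, the equation $K_0M_0=K_2M_2$ becomes $\Phi=0$ on $[0,2]$, where

$$\Phi(\tau)=\int_{\max(0,\tau-1)}^{\min(\tau,1)}J(\tau,x)\,dx,\qquad J=u^\alpha\big[a_0(x,u)n(x)+u^2a_1(x,u)m(x)\big],\quad u=\tau-x.$$

Here $a_0=A_0$ and $a_1=A_0(\rho/u)^2(r_T/r)^2$. Both tend to $1$ in $C^\infty([0,1]\times[0,2])$ as $T\to\infty$.

On $C^\alpha[0,1]^2$, consider the operator $(n,m)\mapsto\big(\Phi^{(\alpha+1)}(x),\Phi'(1+x)\big)$. It is the sum of the invertible multiplication operator

$$(n,m)\mapsto\big(\alpha!\,a_0(x,0)n,\ -a_0(x,1)n-a_1(x,1)m\big)$$

and integral operators that are bounded into $C^{\alpha+1}$, uniformly in $T$. It is therefore Fredholm of index zero.

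The constant pair $(0,1)$ is not in its range. Indeed, $\Phi$ and its first $\alpha$ derivatives vanish at $0$. A zero first component thus forces $\Phi(1)=0$, whereas $\Phi(2)=0$ always. So the operator has a nonzero kernel, and its elements satisfy $\Phi\equiv0$.

Normalize such an element in $C^\alpha$. The equation bounds it in $C^{\alpha+1}$, uniformly in $T$. Along a sequence $T\to\infty$, it converges in $C^\alpha$ to a nonzero Lipschitz pair $(n_*,m_*)$.

*Step 2: the limit.* Write $\check m(z)=\int_0^1e^{-zx}m_*(x)\,dx$, and define $\check n$ likewise. The limiting equation is $I_\alpha\check n+I_{\alpha+2}\check m=0$. Two integrations by parts give

$$(\alpha+1)(\alpha+2)I_\alpha-z^2I_{\alpha+2}=(z+\alpha+2)e^{-z}.$$

As $I_\alpha$ has no real zero, $I_\alpha$ and $I_{\alpha+2}$ have no common zero. Thus $Q=\check m/I_\alpha=-\check n/I_{\alpha+2}$ is entire, and

$$(z+\alpha+2)e^{-z}Q=(\alpha+1)(\alpha+2)\check m+z^2\check n.$$

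Both $\check m$ and $\check n$ are $O(\max(1,|e^{-z}|)/|z|)$. So $Q$ is bounded on the left half-plane, and $e^{-z}Q$ is bounded on the right half-plane. In the latter, $\check m=QI_\alpha$ and (3) give $Q=O(|z|^\alpha)$ at infinity.

Hence $Q$ is a polynomial bounded on a half-plane, and so is a constant. It is real and nonzero. After a change of sign,

$$m_*=Qx^\alpha,\qquad n_*=-Qx^{\alpha+2},\qquad Q>0.$$

*Step 3: positivity.* We claim that, for large finite $T$, the derivatives of $n$ and $m$ of order below $\alpha$ vanish at $0$. Suppose inductively that $n=n_jx^j+o(x^j)$ and $m=m_jx^j+o(x^j)$, with $j<\alpha$. The term of order $\tau^{\alpha+j+1}$ in $\Phi(\tau)=0$ gives $n_j=0$.

The function $\Psi(\tau)=\int_0^{\min(\tau,1)}J\,dx$ is $C^\alpha$ on $[0,2]$ and vanishes on $[0,1]$. So $\Psi(1+h)=o(h^\alpha)$. On the other hand, $\Phi(1+h)=0$ gives

$$\Psi(1+h)=\int_0^hJ(1+h,x)\,dx=\frac{a_1(0,1)\,m_j}{j+1}h^{j+1}+o(h^{j+1}).$$

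Thus $m_j=0$, which proves the claim.

Taylor's formula and convergence in $C^\alpha$ now show that $m/x^\alpha\to Q$ uniformly, and that $n/x^\alpha$ stays bounded. For large $T$ in the sequence, $m+\beta r_T^{-2}n\ge m/2\ge0$, as required. ∎

### A.7 Proofs for Section 5

*Proof of Theorem 5.1.* Take linearly independent $f_1,f_2$ from part 2 of Theorem 3.2, each with integral zero. Let $\mu_\vartheta^\pm$ be the normalized positive and negative parts of $f_1\cos\vartheta+f_2\sin\vartheta$. These are mutually singular and spherically symmetric, so their coordinatewise medians are zero. Their normalizing constants agree, so $\mathcal R_{\mathbf e}\mu_\vartheta^+=\mathcal R_{\mathbf e}\mu_\vartheta^-$.

Under each of them the law of $|X_1|$ has an interval as support. Its median is therefore unique, and continuous in $\vartheta$. The difference of the two medians changes sign when $\vartheta$ increases by $\pi$, so it vanishes for some $\vartheta$. ∎

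*Proof of Theorem 5.2.* The soft wrapper gives the normalized weighted law of $v_{\mathbf e}(X)$. Multiply this law by $e^{-v^2}$ and normalize again. The result is the law of $v_{\mathbf e}$ under the probability measure $\mu^*\propto e^{-\|x\|^2}\mu$, and $\mu^*$ does not depend on $\mathbf e$.

If $\mu$ and $\nu$ have the same soft wrapper, apply Section A.1 to $\mu^*-\nu^*$ with no tube. Equation (2) becomes $k_\ell(-\cdot)*m=0$ on $\mathbb R$. The kernel is integrable, nonzero and supported on a half-line. Its Fourier transform is thus the continuous boundary value of a nonzero holomorphic function, and cannot vanish on an interval. The Fourier transform of $m$ is continuous and vanishes on a dense set, so $m=0$. Hence $\mu^*=\nu^*$, and $\mu=\nu$. ∎
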